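# Exact Error Exponents for Debiasing the Gibbs-ERM Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs-ERM learner draws its model from the Gibbs distribution of the empirical risk. The probabilities of minima in the analysis of Kuzborskij, Cesa-Bianchi and Szepesvári (2019) come instead from the Gibbs distribution of the population risk. With $m$ examples and inverse temperature $\gamma$, the two can differ by order $\gamma^2/m$, even after averaging over the sample. We ask how closely *any* learner with $m$ examples can follow the population distribution. The optimal error is exponentially small in $m$, and we find the exact exponent for every temperature and every bounded loss satisfying a mild separability condition. It is an explicit function of the distance to the nearest complex zero of the partition function. At low temperature, ties between minima produce nearby zeros, whose distance depends on a variance and not on the Hessians. We then prove a dimension-free counterpart. The worst-case error over all bounded losses, in all dimensions, is $\exp(-(2\pi^2+o(1))\,m/\gamma^2)$ as $\gamma$ and $m/\gamma^2$ grow.

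## 1 Introduction

A learner receives a sample $S=(z_1,\dots,z_m)$ of independent examples from an unknown distribution $P$ on a space $\mathcal Z$, and returns a model $w\in\mathbb R^d$. Given a measurable loss $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$, the risk of $w$ is $R_P(w)=\int\ell(w,z)\,dP(z)$. Fix $\gamma,\lambda>0$ and let $\mu$ be the Gaussian distribution with density proportional to $e^{-\gamma\lambda\|w\|^2}$. The *population Gibbs distribution* is
$$
p_P(dw)=\frac{e^{-\gamma R_P(w)}}{Z(P)}\,\mu(dw),\qquad Z(P)=\int e^{-\gamma R_P}\,d\mu . \tag{1}
$$
Gibbs-ERM samples from $p_{\hat P_S}$, where $\hat P_S$ is the empirical distribution.

Kuzborskij et al. (2019) bound the excess risk of Gibbs-ERM near each minimum of the regularized risk $R_P+\lambda\|\cdot\|^2$. They then combine these bounds, weighting each minimum by the mass that $p_P$ gives to its neighborhood. As $\gamma\to\infty$, the weights converge to the *volume law*
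$$
\pi_\infty(i)\propto\det(H^\star_{\lambda,i})^{-1/2},
$$
where $H^\star_{\lambda,i}$ is the Hessian at the $i$-th global minimizer.

These weights depend on $P$, which the learner does not know. So we ask whether a learner can actually realize them. For a randomized learner $A$, let $A_P$ be the law of its output, with $S\sim P^m$ averaged out. We study
$$
\mathrm{err}_m=\inf_A\,\sup_P\ \mathrm{TV}(A_P,p_P). \tag{2}
$$
This quantity arises in several settings.

***Selection of minima.*** A learner with error $\delta$ in (2) selects every minimum with its population probability, up to $\delta$. Its expected risk is also within $\delta$ of that of $p_P$. Thus a calculation made at the population level applies to it with no other sample-dependent term.

***Distribution-dependent priors.*** In PAC-Bayesian theory, $p_P$ serves as a localized prior that appears in proofs but cannot be computed from the data (Catoni, 2007; Lever et al., 2013). Problem (2) asks how well one can sample from it.

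***Sampling with estimated energies.*** Minibatch MCMC faces the same problem. With two states, (1) is Barker's acceptance rule, which Seita et al. (2017) implement from noisy energies by an approximate deconvolution.

### 1.1 Our Contribution

Gibbs-ERM itself has worst-case error of order $\gamma^2/m$ (Remark 1). We show that the best learner is exponentially more accurate, and we identify the exponent.

**Problem-dependent exponent.** The formula for $Z$ makes sense for complex measures $Q$ of total mass one. Let $\cosh g$ be the infimum of the total variation norms of those with $Z(Q)=0$. Theorem 1 states that
$$
\lim_{m\to\infty}-\frac1m\ln\mathrm{err}_m=\Phi(g),\qquad \Phi(g)=\inf_{y>g}\frac{g\,\ln\cosh y}{y-g}. \tag{3}
$$
The hardest problems have $\sinh g=\pi/\gamma$. Their exponent equals $\operatorname{arsinh}(\pi/\gamma)$ precisely when $\gamma\le4\pi/3$. Beyond this point, the requirement that probabilities be nonnegative lowers the exponent.

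**Ties between minima.** The volume law has content only when several minimizers tie. Let $\Delta^2$ be the largest variance of the loss difference between tied minimizers. Under the conditions of Theorem 2, $\Phi(g)\sim2\pi^2/(\gamma\Delta)^2$ as $\gamma\to\infty$. The Hessians determine the volume law, but they do not affect the leading cost of following it.

**Dimension-free exponent.** The convergence in (3) may be slow for complicated losses. At low temperature, Theorem 3 removes all dependence on the problem. It shows that
$$
m=(1+o(1))\,\frac{\gamma^2}{2\pi^2}\,\ln\frac1\delta\qquad(\gamma\to\infty,\ \delta\to0)
$$
examples suffice for error $\delta$, uniformly over all dimensions and all measurable losses. This many are already necessary for two hypotheses.

Our results are statistical, and we make no claim of computational efficiency. We also leave open whether, at a fixed $\gamma$, the worst-case exponent in (3) is attained uniformly over all problems.

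### 1.2 Additional Related Work

The volume law goes back to Hwang (1980). Wang and Zhu (2026) treat singular sets of minimizers of deterministic losses. Berk (1966) showed that empirical posteriors can be unstable when minimizers tie.

The closest line of work concerns Bernoulli factories (Keane and O'Brien, 1994), which sample exactly using a random number of observations. Nacu and Peres (2005) relate exponential tails of that number to analyticity of the target. Dughmi et al. (2017) sample exactly from exponential weights on $K$ alternatives with $O(\gamma^4K^2\log(\gamma K))$ expected observations of individual values. Here the sample size is fixed, the class may be infinite, and the exponents are sharp. At low temperature, the tail bound of an exact sampler can give only a quarter of our exponent (Remark 2).

Chen et al. (2026) obtain $\mathrm{polylog}(1/\delta)$ complexity for sampling with stochastic queries, under smoothness and isoperimetric assumptions and with dimension-dependent bounds. Frazier et al. (2024) and Zhao and Tang (2026) study Gibbs posteriors with estimated or subsampled losses. We are not aware of earlier work determining the exponent of (2), even for two hypotheses.

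We borrow several ideas.

- Complex zeros of partition functions describe phase transitions (Yang and Lee, 1952) and control approximate counting (Barvinok, 2016).
- Our polynomial approximation is of Bernstein–Walsh–Siciak type (Siciak, 1962). The curves in Lemma 1 are those behind the extremal function of the simplex (Baran, 1992).
- Moitra and Saks (2013) and Polyanskiy et al. (2017) use Hadamard's convexity theorems to trade bias against the size of an estimator.
- Vinayak et al. (2019) prove a one-variable bound on Bernstein coefficients related to (8).
- Lou et al. (2024) turn signed kernels into reductions between statistical models.
- The dimension-free proof uses the Poisson estimator (see Beskos et al., 2006) and weak regularity (Frieze and Kannan, 1999).

## 2 Preliminaries

We write $\mathrm{TV}(p,q)=\sup_B|p(B)-q(B)|$, and $\lesssim$ hides a universal constant. A learner is a Markov kernel $A(\cdot\mid S)$.

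A *complex distribution* is a complex measure $Q$ on $\mathcal Z$ with $Q(\mathcal Z)=1$. Its norm $\|Q\|=|Q|(\mathcal Z)$ is at least one, with equality only for probability distributions. We define $R_Q$ and $Z(Q)$ as before, and set $Z_B(Q)=\int_Be^{-\gamma R_Q}d\mu$. Let $\Omega_h$ be the set of complex distributions with $\|Q\|\le\cosh h$.

**Definition 1 (Lee–Yang radius).** The radius $g\in[0,\infty]$ of a problem is given by $\cosh g=\inf\{\|Q\|:Z(Q)=0\}$, where $Q$ ranges over complex distributions.

We put $\Phi(\infty)=\infty$. For $a\in[0,1]$, let
$$
I(a)=\sup_{y\ge0}\,(ay-\ln\cosh y)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a).
$$
Then $I(a)\le a^2$, and $I(a)/a$ increases strictly from $0$ to $\ln2$. The inequality $a(y-g)\le\ln\cosh y$ holds for all $y\geq 0$ exactly when $I(a)\le ag$. Therefore
$$
\Phi(g)=g\cdot\max\{a\in[0,1]:I(a)\le ag\}. \tag{4}
$$
In particular, $\Phi$ is increasing and $\Phi(g)\sim2g^2$ as $g\to0$. For $g>0$, we have $\Phi(g)=g$ if and only if $g\ge\ln2$.

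The *two-hypothesis problem* has $d=1$, $\mathcal Z=\{\pm1\}$ and $\ell(w,z)=(1+z\operatorname{sign}w)/2$. Writing $t=\gamma\int z\,dQ$, we have
$$
Z(Q)=e^{-\gamma/2}\cosh(t/2),\qquad \frac{Z_{\{w<0\}}(Q)}{Z(Q)}=\frac{e^{t/2}}{2\cosh(t/2)}. \tag{5}
$$

## 3 Sketch of the Analysis

The probability that a learner's output lies in a given set is a polynomial of degree $m$ in $P$. Its kernel takes values in $[0,1]$, so at a complex distribution it has modulus at most $\|Q\|^m$. The target, however, has a pole where $Z$ vanishes. A polynomial that approximates the target very well on real distributions must grow quickly beyond this pole. Comparing the two growth rates gives the lower bound on $\mathrm{err}_m$.

For the upper bound, we expand the target density into polynomials. The term of degree $k$ has size about $e^{-kg}$, and estimating it without bias from $m$ examples inflates it by $e^{mI(k/m)}$. We keep all terms that remain small after inflation, so that the estimate is still a probability density. The first discarded term has degree $am$, with $a$ as in (4).

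### 3.1 Dimension-Free Analysis

The expansion above has constants that depend on the problem. To remove them, we spend a small part of the sample on partitioning $\mathbb R^d$ into a bounded number of cells. Models within a cell need not have similar losses. We only require that the deviations of the loss from its cell averages have small variance in every direction. Their effect is then cheap to correct.

The cell averages form a finite problem, which we treat by Fourier analysis. A frequency of $\ell_1$-norm $\omega$ has amplitude about $e^{-\pi\omega/2}$, and unbiased estimation inflates it by $e^{\gamma^2\omega^2/(8m)}$. These factors cancel at $\omega=4\pi m/\gamma^2$, where the amplitude is $e^{-2\pi^2m/\gamma^2}$.

## 4 Main Results

### 4.1 Problem-dependent analysis

**Assumption 1.** The family $\{\ell(w,\cdot):w\in\mathbb R^d\}$ is separable in the supremum norm.

This holds if $\mathcal Z$ is finite. It also holds if the functions $\ell(\cdot,z)$ are equicontinuous, for instance if their gradients are locally bounded uniformly in $z$.

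**Theorem 1 (Exact Exponent).** Under Assumption 1, for every $\gamma>0$,
$$
\lim_{m\to\infty}-\frac1m\ln\mathrm{err}_m=\Phi(g).
$$

**Corollary 1.** Every problem has $\sinh g\ge\pi/\gamma$, with equality for the two-hypothesis problem. Hence the smallest exponent in Theorem 1 is $\Phi(\operatorname{arsinh}(\pi/\gamma))$, and it equals $\operatorname{arsinh}(\pi/\gamma)$ if and only if $\gamma\le4\pi/3$.

Next we fix the loss and $\lambda$, and let $\gamma\to\infty$. By minimizers we mean global minimizers of the regularized risk.

**Theorem 2 (Ties Between Minima).** Suppose that $\ell(\cdot,z)$ is continuous for each $z$.

1. Suppose that some $P$ has exactly two minimizers $w_1,w_2$, and that the regularized risk is $C^2$ near them with positive definite Hessians. If $v^2=\mathrm{Var}_P(\ell(w_1,z)-\ell(w_2,z))>0$, then $\limsup_{\gamma\to\infty}\gamma g\le\pi/v$.
2. Suppose that $\mathcal Z$ is finite. Let $\Delta^2$ be the supremum of $\mathrm{Var}_P(\ell(w,z)-\ell(w',z))$ over all $P$ and all minimizers $w,w'$ under $P$. Then $\liminf_{\gamma\to\infty}\gamma g\ge\pi/\Delta$.

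In particular, if $\mathcal Z$ is finite and $\Delta$ is attained by a distribution as in part 1, then $\gamma^2\Phi(g)\to2\pi^2/\Delta^2$.

### 4.2 Dimension-free analysis

Let $\mathrm{err}^\star_m(\gamma)$ be the supremum of $\mathrm{err}_m$ over all $d$, $\lambda$, $\mathcal Z$ and measurable losses with values in $[0,1]$. Assumption 1 is not imposed.

**Theorem 3 (Dimension-Free Exponent).** There is a universal $c>0$ such that, for all $\gamma\ge\pi$ and all $m$,
$$
\mathrm{err}^\star_m(\gamma)\ge c\,e^{-2\pi^2m/\gamma^2}.
$$
For every $\kappa<2\pi^2$ there is $c_\kappa$ such that, for all $\gamma\ge c_\kappa$ and $m\ge c_\kappa\gamma^2$,
$$
\mathrm{err}^\star_m(\gamma)\le e^{-\kappa m/\gamma^2}.
$$

**Remark 1 (Gibbs-ERM).** Put $\xi=\gamma(R_P-R_{\hat P_S})$. Jensen's inequality gives $dp_{\hat P_S}/dp_P\le\exp(\xi-\int\xi\,dp_P)$. By Hoeffding's lemma, the right side has mean at most $e^{\gamma^2/(2m)}$. So Gibbs-ERM has error at most $\gamma^2/(2m)$.

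This order is attained when $\gamma\ge2$ and $m/\gamma^2$ is large. Take $t=1$ in (5) and let $\sigma$ be the logistic function. By Taylor's formula, the probability of $\{w<0\}$ has bias $\sigma''(1)(\gamma^2-1)/(2m)+O(\gamma^3/m^{3/2})$.

**Remark 2 (Exact samplers).** Suppose that a sequential procedure samples exactly from $p_P$, and reads more than $m$ examples with probability $O(e^{-bm})$ uniformly in $P$. An argument of Nacu and Peres (2005), given in Section 5.2, shows that $b\le\ln\cosh g$. As $g\to0$, this is asymptotic to $\Phi(g)/4$.

## 5 Proofs

### 5.1 Common Tools

**Lemma 1.** Let $\nu$ be a finite measure on $\mathcal Z$ and let $e_1,e_2$ be real orthonormal functions in $L^2(\nu)$. For $\zeta\in\mathbb C$ put
$$
Q_\zeta=\big(e_1\cos\tfrac\zeta2+e_2\sin\tfrac\zeta2\big)^2\nu .
$$
Then $Q_\zeta$ is a complex distribution, it is affine in $(\cos\zeta,\sin\zeta)$, and $\|Q_\zeta\|=\cosh(\operatorname{Im}\zeta)$. Every complex distribution $Q$ with $\|Q\|=\cosh y$, $y>0$, equals $Q_{iy}$ for some such family.

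*Proof.* The first claims follow from orthonormality and the identity $|\cos\frac\zeta2|^2+|\sin\frac\zeta2|^2=\cosh(\operatorname{Im}\zeta)$. For the last one, take $\nu=|Q|$ and write $dQ/d\nu=(u+iv)^2$ with $u,v$ real. Then
$$
\|u\|^2-\|v\|^2=1,\qquad \langle u,v\rangle=0,\qquad \|u\|^2+\|v\|^2=\cosh y .
$$
Take $e_1=u/\cosh\frac y2$ and $e_2=v/\sinh\frac y2$. ∎

A *Poisson block of mean $n$* consists of a $\mathrm{Poisson}(n)$ number of independent examples from $P$. Sums and products over $z$ below run over the block.

**Lemma 2 (Poisson estimator).** For a bounded function $a:\mathcal Z\to\mathbb C$, put
$$
W(a)=\prod_z\Big(1+\frac{a(z)}n\Big),\qquad\hat a=\frac1n\sum_za(z),\qquad V=\frac1{2n^2}\sum_z|a(z)|^2 .
$$
Then, with $Pa=\int a\,dP$,
$$
\mathbb EW(a)=e^{Pa},\qquad \big(\mathbb E|W(a)|^2\big)^{1/2}\le|e^{Pa}|\,e^{\|a\|_\infty^2/(2n)},\qquad|W(a)-e^{\hat a}|\le2Ve^V|e^{\hat a}| .
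$$

*Proof.* The first claim is the Poisson generating function. The second follows by applying the first to $2\operatorname{Re}a+|a|^2/n$. For complex $y$ we have $|(1+y)e^{-y}|\le e^{|y|^2/2}$ and
$$
|(1+y)e^{-y}-1|\le\tfrac12|y|^2e^{|y|}\le|y|^2e^{|y|^2/2}.
$$
Telescoping the product $W(a)e^{-\hat a}$ gives the third claim. ∎

We also use the concentration inequality of Reynaud-Bouret (2003). Let $Y=\sup_\psi|\sum_z\psi(z)-nP\psi|$, where $\psi$ ranges over a countable family with $|\psi|\le b$ and $nP\psi^2\le v_0$. Then $Y\lesssim\mathbb EY+\sqrt{v_0t}+bt$ with probability at least $1-e^{-t}$.

In particular, let $\phi$ take values in the unit ball of a separable Hilbert space, with $P\langle\phi,f\rangle^2\le v$ for all unit vectors $f$. Then, with probability at least $1-e^{-t}$,
$$
\Big\|\frac1n\sum_z\phi(z)-P\phi\Big\|\lesssim\frac1{\sqrt n}+\sqrt{\frac{vt}n}+\frac tn . \tag{6}
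$$

### 5.2 Lower Bounds

**Theorem 1, lower bound (restated).** $\limsup_m-\frac1m\ln\mathrm{err}_m\le\Phi(g)$.

*Proof.* We may assume $g<\infty$. Fix $y>g$ and a zero $Q$ of $Z$ with $\|Q\|=\cosh y_0$, where $0<y_0<y$. Write $Q=Q_{iy_0}$ as in Lemma 1. Since $e^{-\gamma R_Q}$ never vanishes, some set $B$ has $Z_B(Q)\ne0$.

Let $A$ be a learner with worst-case error $\delta$, and put
$$
H(\zeta)=Z(Q_\zeta)\int A(B\mid S)\,dQ_\zeta^m(S)-Z_B(Q_\zeta).
$$
This function is entire and $2\pi$-periodic. For real $\zeta$, $Q_\zeta$ is a probability distribution, so $|H|\le\delta$. On the line $\operatorname{Im}\zeta=y$ we have $|H|\le2e^{\gamma\cosh y}\cosh^my$. The three-lines theorem at $iy_0$ gives
$$
|Z_B(Q)|\le\delta^{1-y_0/y}\big(2e^{\gamma\cosh y}\cosh^my\big)^{y_0/y}.
$$
Hence $\limsup_m-\frac1m\ln\mathrm{err}_m\le y_0\ln\cosh y/(y-y_0)$. Let $y_0$ approach $g$, and then take the infimum over $y$. ∎

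**Theorem 3, lower bound (restated).** For $\gamma\ge\pi$, $\mathrm{err}^\star_m(\gamma)\ge c\,e^{-2\pi^2m/\gamma^2}$.

*Proof.* In the two-hypothesis problem, let $Q_\zeta$ have mean $\sin\zeta$, so that $\|Q_\zeta\|=\cosh(\operatorname{Im}\zeta)$. Put $t=\gamma\sin\zeta$ and define $y_0$ by $\sinh y_0=\pi/\gamma$. For a learner with worst-case error $\delta$, let
$$
H(\zeta)=e^{-t^2}\Big(2\cosh\tfrac t2\int A(\{w<0\}\mid S)\,dQ_\zeta^m(S)-e^{t/2}\Big).
$$
By (5), $|H|\le2\delta$ on the real line. At $\zeta=iy_0$ we have $t=i\pi$, so $|H|\ge1$. On the line $\operatorname{Im}\zeta=2y_0$ we have $|\operatorname{Im}t|\le2\pi\cosh y_0\le9$, so $|H|\lesssim\cosh^m(2y_0)$. The three-lines theorem gives
$$
1\lesssim\delta\cosh^m(2y_0)=\delta\,(1+2\pi^2/\gamma^2)^m\le\delta\,e^{2\pi^2m/\gamma^2}.\qquad∎
$$

Replacing $\operatorname{sign}w$ by $\tanh(Mw)$ changes $p_P$ by $o(1)$ in total variation as $M\to\infty$, uniformly in $P$. So the same bound holds for the supremum over smooth losses.

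*Proof of Remark 2.* Suppose that a zero $Q$ has $\|Q\|<e^b$, and take $Q_\zeta$ and $B$ as in the first proof above. Let $u_k(z_1,\dots,z_k)\ge0$ be the probability that the procedure reads exactly $k$ examples and outputs a point of $B$. Applying the tail bound to the probability distribution $|Q_\zeta|/\|Q_\zeta\|$ gives
$$
\Big|\int u_k\,dQ_\zeta^k\Big|=O\big(\|Q_\zeta\|^ke^{-bk}\big).
$$
So the identity $Z(Q_\zeta)\sum_k\int u_k\,dQ_\zeta^k=Z_B(Q_\zeta)$ extends from the real line to the strip $\cosh(\operatorname{Im}\zeta)<e^b$. At $Q$ it gives $Z_B(Q)=0$, a contradiction. ∎

### 5.3 Problem-Dependent Upper Bound

We begin with a finite example space.

**Lemma 3.** Let $\mathcal Z=\{1,\dots,n\}$ with $n\ge2$. Let $h>0$ and $a\in(0,1]$ satisfy $I(a)<ah$. To each $f$ that is holomorphic near $\Omega_h$ and real on probability distributions, one can assign, linearly in $f$, a real statistic $\hat f$ of $m$ examples such that, for all $P$ and $S$,
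$$
|\mathbb E\hat f-f(P)|\le Be^{-ahm+o(m)},\qquad|\hat f(S)-f(\hat P_S)|\le B\cdot o(1).
$$
Here $B=\sup_{\Omega_h}|f|$, and the $o(\cdot)$ terms depend only on $n,h,a$.

*Proof. Expansion.* Regard $f(x_1^2,\dots,x_n^2)$ as a function on the unit sphere of $\mathbb R^n$. Its spherical harmonic components of odd degree vanish. The component $f_k$ of degree $2k$ is invariant under sign changes of the coordinates, so it is a homogeneous polynomial of degree $k$ in $P=(x_1^2,\dots,x_n^2)$. It is given by
$$
f_k(x)=d_k\int G_{2k}(\langle x,x'\rangle)\,f(x')\,dx' .
$$
Here $dx'$ is the uniform probability measure, $d_k\le(2k+1)^n$, and $G_{2k}$ is the normalized Gegenbauer polynomial, with $|G_{2k}|\le1$.

Write $x'=x\cos\frac\zeta2+v\sin\frac\zeta2$ and average $f(x')$ over unit vectors $v\perp x$. By Lemma 1, the average is an even $2\pi$-periodic function of $\zeta$, holomorphic and bounded by $B$ on $|\operatorname{Im}\zeta|\le h$. It therefore equals $\sum_jc_j\cos j\zeta$ with $|c_j|\le2Be^{-jh}$. Since $\cos j\zeta$ is a polynomial of degree $2j$ in $\langle x,x'\rangle$, the terms with $j<k$ are orthogonal to $G_{2k}$. Thus
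$$
\sup_P|f_k(P)|\le\frac{2B(2k+1)^n}{1-e^{-h}}\,e^{-kh},\qquad f=\sum_kf_k . \tag{7}
$$

*Estimating one term.* Let $\varphi$ be homogeneous of degree $k\geq1$, with $|\varphi|\le1$ on probability distributions. Then $\varphi(Q_\zeta)$ is a trigonometric polynomial of degree at most $k$, bounded by one on the real line. By the maximum principle and Lemma 1, $|\varphi(Q)|\le e^{ky}$ whenever $\|Q\|=\cosh y$.

For $l\ge k$, write
$$
\Big(\sum_iq_i\Big)^{l-k}\varphi(q)=\sum_{|\alpha|=l}\binom l\alpha u_\alpha q^\alpha,\qquad q\in\mathbb C^n .
$$
If $\|q\|_1=1$, then $Q=q/\sum_iq_i$ has norm $1/|\sum_iq_i|$. So the left side has modulus at most $\sup_ye^{ky}/\cosh^ly=e^{lI(k/l)}$, and by continuity this also holds when $\sum_iq_i=0$.

Apply Cauchy's estimate on the torus $|q_i|=\alpha_i/l$, and use the method-of-types bound $\binom l\alpha(\alpha/l)^\alpha\ge(l+1)^{-n}$. This gives
$$
|u_\alpha|\le(l+1)^ne^{lI(k/l)} . \tag{8}
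$$
If $\alpha$ is the vector of counts of $l$ examples, then $u_\alpha$ is unbiased for $\varphi(P)$.

*Summation.* We set $\hat f=f_0+\sum_{1\le k\le am}\hat f_k$, with unbiased estimators $\hat f_k$ defined below. The bias bound then follows from (7).

For $k\le\sqrt m$, take $l=k^2$, so that $lI(k/l)\le1$, and average the estimator over all ordered $l$-tuples of distinct sample indices. Averaging over tuples drawn with replacement would give exactly $f_k(\hat P_S)$. An index repeats with probability at most $l^2/(2m)$, so
$$
|\hat f_k-f_k(\hat P_S)|\le e\,(k^2+1)^n\,\frac{k^4}m\,\sup_P|f_k(P)| .
$$
By (7), these errors sum to $O(B/m)$.

For $\sqrt m<k\le am$, take $l=m$. Since $mI(k/m)\le kI(a)/a$, (7) and (8) give
$$
|\hat f_k|\le B\,\mathrm{poly}(m)\,e^{-k(h-I(a)/a)} .
$$
These terms sum to $B\cdot o(1)$, as do the terms $f_k(\hat P_S)$ with $k>\sqrt m$. ∎

**Theorem 1, upper bound (restated).** Under Assumption 1, $\liminf_m-\frac1m\ln\mathrm{err}_m\ge\Phi(g)$.

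*Proof.* Take $h<g$ and $a\in(0,1]$ with $I(a)<ah$. By (4), $ah$ can be made arbitrarily close to $\Phi(g)$, or arbitrarily large if $g=\infty$. Fix $\varepsilon\in(0,1)$ and put $L=e^{ah/\varepsilon}$. Constants $C$ may depend on these choices and on the problem, but not on $m$ or on the small number $\eta$ introduced below.

*$Z$ is bounded away from zero on $\Omega_h$.* Otherwise $Z(Q_k)\to0$ for some $Q_k\in\Omega_h$. Fix a probability distribution $P$. The entire functions $t\mapsto Z((1-t)P+tQ_k)$ are locally uniformly bounded, equal $Z(P)>0$ at $0$, and tend to zero at $1$. By the theorems of Montel and Hurwitz, a subsequence has zeros $t_k\to1$. These yield zeros of $Z$ of norm at most $\cosh h+o(1)$, contradicting $h<g$.

*Reduction to a finite example space.* By Assumption 1, finitely many small balls in the supremum norm contain $\ell(w,\cdot)$ for all $w$ outside a set of small $\mu$-measure. Round their centers to a finite grid of values. This gives a finite partition of $\mathcal Z$ and a loss $\ell^0$ with values in $[0,1]$, constant in $z$ on each cell, such that
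$$
\int D\,d\mu\le\eta,\qquad D(w)=\sup_z|\ell(w,z)-\ell^0(w,z)| .
$$
Let $R^0$ and $Z^0$ correspond to $\ell^0$. On $\Omega_h$ we have $|Z-Z^0|\le C\eta$, so $|Z^0|\ge1/C$ for small $\eta$. Consequently
$$
\frac{dp_P}{d\mu}(w)=\sum_{j\ge0}f_{j,w}(P)\,v_{j,w}(P),
$$
where
$$
f_{j,w}=\frac{e^{-\gamma R^0(w)}}{(Z^0)^{j+1}},\qquad v_{j,w}=e^{\gamma(R^0-R)(w)}\,(Z^0-Z)^j .
$$
Split the sample into parts of sizes $m'=\lceil\varepsilon m\rceil$ and $m-m'$. The function $f_{j,w}$ depends only on the masses of the cells and is bounded by $C^{j+1}$ on $\Omega_h$. We estimate it from the part of size $m-m'$ by Lemma 3.

*Estimating $v_{j,w}$.* Assign to a series $\sum_k\int u_k\,dP^k$ the weight $\sum_kL^k\|u_k\|_\infty$, which is submultiplicative. The exponential series for $Z^0-Z$ has weight at most $\gamma Le^{\gamma L}\eta$. Also,
$$
e^{\gamma(R^0-R)(w)}=e^{-\gamma}\sum_k\frac{\gamma^k}{k!}\int\prod_{i=1}^k\big(1+\ell^0(w,z_i)-\ell(w,z_i)\big)\,dP^k
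$$
has nonnegative kernels and weight at most $C$. So $v_{j,w}$ has a series of weight at most $C(C\eta)^j$.

Let $\hat v_{j,w}=\sum_{k\le m'}u_k(z_1,\dots,z_k)$ be the truncation of this series, evaluated on the part of size $m'$. It is bounded by $C(C\eta)^j$, and its bias is at most $C(C\eta)^je^{-ahm}$. Moreover,
$$
\hat v_{0,w}\ge e^{-\gamma},\qquad|\hat v_{0,w}-1|\le CD(w)+o(1).
$$

*The learner.* Put $\hat F(w)=\sum_j\hat f_{j,w}\hat v_{j,w}$. The two parts of the sample are independent. So, for small $\eta$, the bias of $\hat F(w)$ is at most $e^{-(1-\varepsilon)ahm+o(m)}$, uniformly in $w$ and $P$.

The terms with $j\ge1$ sum to at most $C\eta$ in absolute value for large $m$. By Lemma 3, $\hat f_{0,w}$ is uniformly within $o(1)$ of a probability density with respect to $\mu$ whose values lie in $[e^{-\gamma},e^\gamma]$. Hence
$$
\hat F\ge e^{-2\gamma}-C\eta-o(1),\qquad\Big|\int\hat F\,d\mu-1\Big|\le C\eta+o(1).
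$$
For small $\eta$ and large $m$, the function $\hat F+1-\int\hat F\,d\mu$ is therefore a probability density for every sample. Its bias is at most twice the bound above. Sampling from it, and letting $\varepsilon\to0$, proves the claim. ∎

### 5.4 Statements about the Lee–Yang Radius

Let $\|Q\|=\cosh y$ with $y>0$, and let $P=e_1^2\nu$ in the notation of Lemma 1. Expanding the square gives
$$
Q=P+\sinh^2\tfrac y2\,(e_1^2-e_2^2)\,\nu+i\sinh y\;e_1e_2\,\nu . \tag{9}
$$
Put $\psi=\gamma\operatorname{Im}R_Q$. Since $e_1\perp e_2$, the Cauchy–Schwarz inequality yields
$$
|\psi(w)-\psi(w')|\le\gamma\sinh y\,\sqrt{\mathrm{Var}_P\big(\ell(w,z)-\ell(w',z)\big)} . \tag{10}
$$

*Proof of Corollary 1.* If $\gamma\sinh y<\pi$, then by (10) the values of $e^{-\gamma R_Q}$ lie in a sector of angle less than $\pi$, so $Z(Q)\ne0$. In the two-hypothesis problem, (5) gives a zero with mean $i\pi/\gamma$ and norm $\sqrt{1+\pi^2/\gamma^2}$. The last claim follows from $\sinh(\ln2)=3/4$. ∎

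*Proof of Theorem 2.* For part 1, let $u$ be the function $\ell(w_1,\cdot)-\ell(w_2,\cdot)$ minus its mean under $P$. Put $Q^s=(1+su/\gamma)P$ and $c(w)=\int u\,\ell(w,\cdot)\,dP$. The function $c$ is bounded and continuous, and $c(w_1)-c(w_2)=v^2$.

By Laplace's method (Hwang, 1980), $p_P$ converges weakly to $\pi_\infty$. Hence, locally uniformly in $s\in\mathbb C$,
$$
\frac{Z(Q^s)}{Z(P)}=\int e^{-sc}\,dp_P\longrightarrow\pi_\infty(1)e^{-sc(w_1)}+\pi_\infty(2)e^{-sc(w_2)} .
$$
The limit vanishes at
$$
s_0=\frac1{v^2}\Big(\ln\frac{\pi_\infty(1)}{\pi_\infty(2)}+i\pi\Big).
$$
By Hurwitz's theorem, $Z(Q^s)=0$ for some $s=s_0+o(1)$. Finally,
$$
\|Q^s\|=\int|1+su/\gamma|\,dP=1+\frac{(\operatorname{Im}s)^2v^2}{2\gamma^2}+O(\gamma^{-3}),
$$
so $\gamma g\le\pi/v+o(1)$. The Hessians enter only through $\operatorname{Re}s_0$, which drops out.

For part 2, suppose that along a sequence $\gamma\to\infty$ there are zeros $Q$ with $\|Q\|=\cosh y$ and $\gamma y\le b$, where $b\Delta<\pi$. By (9),
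$$
\gamma R_Q=\gamma R_P+i\psi+O(1/\gamma)
$$
uniformly in $w$. Since $\mathcal Z$ is finite, we may assume that $P\to P_*$. Then the risks, and the variances in (10), converge uniformly.

The minimizers under $P_*$ form a compact set. By (10) and continuity, this set has a neighborhood $O$ on which, for large $\gamma$, the oscillation of $\psi$ is at most a fixed $\theta<\pi$. Uniform convergence of the risks gives $p_P(O)\to1$. Hence $|Z(Q)|/Z(P)\ge\cos(\theta/2)-o(1)$, a contradiction.

The final claim follows from $\Phi(g)\sim2g^2$. ∎

### 5.5 Dimension-Free Upper Bound

Fix $\varepsilon\in(0,1/10)$, and put
$$
m_0=\frac m{1+9\varepsilon},\qquad N=\frac{m_0}{\gamma^2},\qquad n=\varepsilon m_0 .
$$
We use five independent Poisson blocks. The first four have mean $n$ and the fifth has mean $m_0$. They fit into $m$ examples whenever
$$
\text{the first four have size at most }2n\text{ and the fifth has size at most }(1+\varepsilon)m_0 . \tag{11}
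$$

We will choose parameters $r\ge1$ and $\eta\in(0,1)$, in this order. Constants $C$ and $L$ depend only on $\varepsilon$. Constants $C'$ may also depend on $r$ and $\eta$. We assume throughout that $\gamma$ and $N$ exceed a threshold depending on $\varepsilon,r,\eta$. No constant depends on the problem or on $P$.

Put $b_z=\frac12-\ell(\cdot,z)$ and $U=\gamma\int b_z\,dP$, so that $p_P\propto e^U\mu$. Let $U_i$ be $\gamma\sum_zb_z$ over block $i$, divided by the mean size of that block. Define the probability measures
$$
\nu\propto e^{U_1}\mu,\qquad q\propto e^{U_3}\mu .
$$
Given a finite partition of $\mathbb R^d$, let $T$ be the corresponding conditional expectation under $\nu$, ignoring null cells, and let $T^\perp=\mathrm{Id}-T$. Set
$$
x=T(U-U_3),\quad\rho=T^\perp(U-U_3),\qquad\hat x=T(U_5-U_3),\quad\hat\rho=T^\perp(U_4-U_3).
$$
Thus $p_P\propto e^{x+\rho}q$.

**Lemma 4 (Partition).** The first two blocks determine a partition into $K\le C'$ cells with the following properties. There are an event $\mathcal A$, determined by the first three blocks, and an event $\mathcal A'\subseteq\mathcal A$ of probability at least $1-C'e^{-80N}$, such that:

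1. On $\mathcal A$, $\|x\|_\infty\le C$ and $\int(e^{2r|\rho|}-1)\,dq\le\eta$.
2. On $\mathcal A'$, the same bounds hold for $\hat x$ and $\hat\rho$, and (11) holds.
3. $\mathbb E\big[\mathbf 1_{\mathcal A}\,q\{|\hat\rho|>L\}\big]\le C'e^{-40N}$.

*Proof.* Call an event *negligible* if its probability is at most $C'e^{-80N}$. Poisson tail bounds show that the failure of (11) is negligible for large $\gamma$.

*Exponential moments.* Let $\xi_i=U_i-U$. By the Poisson generating function and the bound $e^y-1-y\le y^2$ for $|y|\le1$,
$$
\mathbb Ee^{sN|\xi_i(w)|}\le2e^{s^2N/(4\varepsilon)}\qquad\text{for }0\le s\le2\varepsilon\gamma .
$$
Let $\tau$ be a probability measure independent of block $i$. Applying Jensen's and Markov's inequalities to the $N$-th power of the integral below, we get
$$
\int e^{s|\xi_i|}\,d\tau\le M(s):=e^{80+s^2/(4\varepsilon)} \tag{12}
$$
with probability at least $1-2e^{-80N}$.

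Apply (12) to $\xi_1$ with $\tau=p_P$. Since $\nu\propto e^{\xi_1}p_P$, this gives $\int e^{8|\xi_1|}d\nu\le M(9)M(1)$. Next apply it to $\xi_3$ with $\tau=\nu$. Since $q\propto e^{\xi_3-\xi_1}\nu$, the Cauchy–Schwarz inequality gives
$$
\|dq/d\nu\|_{L^4(\nu)}\le C \tag{13}
$$
outside a negligible event.

*The partition.* Let $\delta>0$ be small. On $L^2(\nu)$ consider the operators $\Sigma=\int b_z\otimes b_z\,dP$ and $\hat\Sigma=\frac1n\sum_zb_z\otimes b_z$, the latter computed from block 2. If that block has size above $2n$, use the trivial partition.

Otherwise $\operatorname{tr}\hat\Sigma\le\frac12$, so at most $1/\delta$ eigenvalues exceed $\delta/2$. By the eigenvalue equation, the corresponding unit eigenfunctions are bounded by $1/\delta$. Partition $\mathbb R^d$ according to their values, rounded to precision $\sqrt\delta$. The number of cells is bounded in terms of $\delta$ alone. Each of these eigenfunctions $e$ has $\|T^\perp e\|\le\sqrt\delta$, so
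$$
\|T^\perp\hat\Sigma T^\perp\|\le\delta/2+\delta\operatorname{tr}\hat\Sigma\le\delta .
$$
Apply (6) in the Hilbert–Schmidt norm with $t=80N$. Outside a negligible event, $\|\hat\Sigma-\Sigma\|\le C/\gamma\le\delta$, and hence $\|T^\perp\Sigma T^\perp\|\le2\delta$.

Now apply (6) to $\phi(z)=T^\perp b_z$ with $v=2\delta$. For $i=3,4$, outside a negligible event,
$$
\|T^\perp\xi_i\|_{L^2(\nu)}\le C\big(N^{-1/2}+\sqrt\delta+\gamma^{-1}\big)\le C\sqrt\delta . \tag{14}
$$

*Conclusion.* Use (12) with $\tau$ equal to $\nu$ conditioned on each cell. By Jensen's inequality, $\|T\xi_i\|_\infty\le\ln M(1)$ for $i=3,4,5$, outside a negligible event. This bounds $x=-T\xi_3$ and $\hat x=T(\xi_5-\xi_3)$.

For $\rho=-T^\perp\xi_3$, Hölder's inequality gives
$$
\int(e^{2r|\rho|}-1)\,dq\le2r\,\|\rho\|_{L^2(\nu)}\,\|e^{2r|\rho|}\|_{L^4(\nu)}\,\|dq/d\nu\|_{L^4(\nu)} .
$$
By (12), (13) and (14), outside a negligible event the right side is at most $\sqrt\delta$ times a constant depending only on $\varepsilon$ and $r$. The same holds for $\hat\rho=T^\perp(\xi_4-\xi_3)$. Choose $\delta$ so that both bounds are at most $\eta$.

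Let $\mathcal A$ exclude the negligible events above that involve only the first three blocks, and let $\mathcal A'$ exclude all of them. This proves parts 1 and 2.

Finally, condition on the first two blocks and fix $w$. Apply (12) to $\xi_3$ and $\xi_4$, once with the point mass at $w$ and once with $\nu$ conditioned on the cell of $w$. This gives $|\hat\rho(w)|\le L:=4\ln M(1)$ with probability at least $1-8e^{-80N}$. Integrate over $\nu$. On $\mathcal A$, (13) gives $q(E)\le C\nu(E)^{1/2}$ for every set $E$, and part 3 follows. ∎

**Theorem 3, upper bound (restated).** If $\kappa<2\pi^2$, then $\mathrm{err}^\star_m(\gamma)\le e^{-\kappa m/\gamma^2}$ whenever $\gamma$ and $m/\gamma^2$ are large enough.

*Proof.* Until the last step we condition on the first three blocks and assume that $\mathcal A$ holds. We write $\|\cdot\|_2$ for the $L^2$ norm over blocks 4 and 5.

*Step 1: expansion.* The density of $p_P$ with respect to $q$ is
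$$
F(w_0;x,\rho)=\frac{e^{x(w_0)+\rho(w_0)}}{\int e^{x+\rho}\,dq}=\sum_{j\ge0}\int X_j(x)\,Y_j(\rho)\,dq(w_1)\cdots dq(w_j), \tag{15}
$$
where
$$
X_j(x)=\prod_{i=0}^j\frac{e^{x(w_i)}}{\int e^x\,dq},\qquad Y_j(\rho)=e^{\rho(w_0)}\prod_{i=1}^j\big(1-e^{\rho(w_i)}\big).
$$
This is a geometric series. By Lemma 4, its $j$-th term is at most $C(C\eta)^je^{|\rho(w_0)|}$ in absolute value. We keep the terms with $j<J:=\lfloor\varepsilon N/(4r^2)\rfloor$.

Every linear combination of values of $x$ or $\rho$ has the form $Pa+a_0$, where $a$ and $a_0$ are known to the learner. By the Poisson estimator of its exponential we mean $e^{a_0}W(a)$. We use block 5 for $x$ and block 4 for $\rho$. Then $\hat a+a_0$ is the same linear combination of $\hat x$ or $\hat\rho$.

*Step 2: estimating $X_j$.* Identify $x$ with its vector of cell values in $\mathbb R^K$, and let $\bar x=\int x\,dq$. Then
$$
X_j(x)=f(x)\,e^{\langle u,x\rangle},\qquad f(x)=\Big(\frac{e^{\bar x}}{\int e^x\,dq}\Big)^{j+1},
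$$
for a real vector $u$ with $\|u\|_1\le2(j+1)$.

On the tube $\max_c|\operatorname{Im}x_c|\le\frac\pi2-\varepsilon$, Jensen's inequality gives
$$
\Big|\int e^x\,dq\Big|\ge\sin\varepsilon\int e^{\operatorname{Re}x}\,dq\ge|e^{\bar x}|\sin\varepsilon .
$$
So $f$ is holomorphic there, with $|f|\le C^{j+1}$. On the same tube, $|\cosh x_c|\ge\sin\varepsilon\,\cosh(\operatorname{Re}x_c)$.

Write $f(x)/\prod_c\cosh x_c=\int\varphi(\omega)e^{i\langle\omega,x\rangle}d\omega$. Shifting each contour of the Fourier integral to the edge of the tube gives
$$
|\varphi(\omega)|\le C'C^je^{-(\pi/2-\varepsilon)\|\omega\|_1}.
$$
Expanding the product of hyperbolic cosines, we obtain
$$
X_j(x)=2^{-K}\sum_{\sigma\in\{\pm1\}^K}\int\varphi(\omega)\,e^{\langle u+\sigma+i\omega,\,x\rangle}\,d\omega .
$$
Define $\hat X_j$ by replacing each exponential with its Poisson estimator and restricting the integral to
$$
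\|\omega\|_1\le\omega_0:=\frac{8(\pi/2-2\varepsilon)N}{1+\varepsilon}.
$$

Since $|Tb_z|\le\frac12$, the relevant function $a$ satisfies $|a|^2\le\gamma^2(\|u+\sigma\|_1^2+\|\omega\|_1^2)/4$. Hence both $\|a\|_\infty^2/(2m_0)$ and, under (11), the quantity $V$ of Lemma 2 are at most
$$
\bar V=\frac{(1+\varepsilon)\big(\|u+\sigma\|_1^2+\|\omega\|_1^2\big)}{8N}.
$$
For $j<J\le N$ and $\|\omega\|_1\le\omega_0$, the choice of $\omega_0$ gives
$$
|\varphi(\omega)|\,e^{\bar V}\le C'C^je^{-\varepsilon\|\omega\|_1}.
$$
Also $e^{\langle u+\sigma,x\rangle}\le C'C^j$, and the same holds for $\hat x$ on $\mathcal A'$. Integrating the bounds of Lemma 2 over $\omega$ therefore yields
$$
\|\hat X_j\|_2\le C'C^j,\qquad|\hat X_j-X_j(\hat x)|\le\frac{C'C^j}N\quad\text{on }\mathcal A' . \tag{16}
$$
The bias comes only from the discarded frequencies, so
$$
|\mathbb E\hat X_j-X_j(x)|\le C'C^je^{-(\pi/2-2\varepsilon)\omega_0}=C'C^je^{-\Lambda N},\qquad\Lambda=\frac{2(\pi-4\varepsilon)^2}{1+\varepsilon}<20 . \tag{17}
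$$

*Step 3: estimating $Y_j$.* For an entire function $D$ on $\mathbb C^j$, Cauchy's estimate gives
$$
\Big|\sum_{t\in\{0,1\}^j}(-1)^{\sum_it_i}D(t)\Big|=\Big|\int_{[0,1]^j}\partial_1\cdots\partial_jD\Big|\le r^{-j}\sup_{\|t\|_\infty\le2r}|D(t)| . \tag{18}
$$
The same holds for functions with values in $L^2$.

Now $Y_j(\rho)$ is this alternating sum for $D(t)=\exp(\rho(w_0)+\sum_it_i\rho(w_i))$. Define $\hat Y_j$ by replacing each $D(t)$ with its Poisson estimator. Then $\mathbb E\hat Y_j=Y_j(\rho)$.

For $\|t\|_\infty\le2r$, the relevant function satisfies $|a|\le2r\gamma(j+1)$. So both $\|a\|_\infty^2/(2n)$ and, under (11), $V$ are at most
$$
\frac{4r^2(j+1)^2}{\varepsilon N}\le j+1 .
$$
Put $B_j(\rho)=e^{|\rho(w_0)|}\prod_{i=1}^je^{2r|\rho(w_i)|}$. Apply (18) and Lemma 2 to the Poisson estimator, to the exponential evaluated at $\hat\rho$, and to their difference. This gives
$$
\|\hat Y_j\|_2\le C(C/r)^jB_j(\rho),\qquad|Y_j(\hat\rho)|\le r^{-j}B_j(\hat\rho), \tag{19}
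$$
$$
|\hat Y_j-Y_j(\hat\rho)|\le\frac{C'}N(C/r)^jB_j(\hat\rho)\quad\text{on }\mathcal A' . \tag{20}
$$

*Step 4: a signed density.* Let
$$
\hat F(w_0)=\operatorname{Re}\sum_{j<J}\int\hat X_j\hat Y_j\,dq(w_1)\cdots dq(w_j),\qquad G=\hat F+1-\int\hat F\,dq .
$$
By Lemma 4, integrating $B_j$ over each of $w_1,\dots,w_j$ costs a factor of at most two. So the series arising from (16), (19) and (20) are geometric with ratio $C/r$, where $C$ depends only on $\varepsilon$. Choose $r$ so that this ratio is at most $1/2$.

Then choose $\eta$ so that $C\eta\le e^{-160r^2/\varepsilon}$. Since $J\ge\varepsilon N/(8r^2)$, the discarded terms of (15) sum to at most $Ce^{-20N}e^{|\rho(w_0)|}$. On $\mathcal A'$ the same holds at $(\hat x,\hat\rho)$.

Blocks 4 and 5 are independent. So (17), together with the second-moment bounds in (16) and (19), gives
$$
\int\big|\mathbb EG-F(\cdot\,;x,\rho)\big|\,dq\le C'e^{-\Lambda N},\qquad\mathbb E\int G^2\,dq\le C' . \tag{21}
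$$
On $\mathcal A'$, the remaining bounds and $X_j(\hat x)\le C^{j+1}$ give
$$
|\hat F(w)-F(w;\hat x,\hat\rho)|\le\frac{C'}Ne^{|\hat\rho(w)|}.
$$
The function $F(\cdot\,;\hat x,\hat\rho)$ integrates to one, so $G$ satisfies the same bound with a larger $C'$. Also $F(w;\hat x,\hat\rho)\ge e^{-|\hat\rho(w)|}/C$. Thus, for large $N$,
$$
G(w)\ge0\quad\text{whenever }\mathcal A'\text{ holds and }|\hat\rho(w)|\le L . \tag{22}
$$

*Step 5: the learner.* The learner samples from the density $G^+/\int G^+dq$ with respect to $q$. Since $\int G\,dq=1$, this density is at $L^1(q)$ distance $2\int G^-dq$ from $G$.

Now average over all five blocks. By the Cauchy–Schwarz inequality, (21), (22) and Lemma 4,
$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\int G^-dq\Big]\le C'\Big(\mathbb P(\mathcal A\setminus\mathcal A')+\mathbb E\big[\mathbf 1_{\mathcal A}\,q\{|\hat\rho|>L\}\big]\Big)^{1/2}\le C'e^{-20N}.
$$
If (11) fails, the learner returns an arbitrary model. This event and the complement of $\mathcal A$ add at most $C'e^{-80N}$ to the error. Together with (21), we obtain
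$$
\mathrm{err}^\star_m(\gamma)\le C'\exp\Big(-\frac{2(\pi-4\varepsilon)^2}{(1+\varepsilon)(1+9\varepsilon)}\cdot\frac m{\gamma^2}\Big).
$$
Choose $\varepsilon$ so that the coefficient of $m/\gamma^2$ exceeds $\kappa$. The factor $C'$ is then absorbed once $m/\gamma^2$ is large. ∎
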